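# A Short Proof of Soundness for Disentanglement in Non-Markovian Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRID algorithm of Li, Pan and Bareinboim certifies which latent causal variables can be disentangled, given data from several domains and interventions and allowing for unobserved confounding. Their main theorem asserts that CRID is sound. We give a short, self-contained proof based on one invariant: every edge that the algorithm removes is explained by a coordinate subspace preserved by the Jacobian between the true and learned variables. One cancellation principle replaces five statements of the original argument, and the mixing function is differentiated only once. The theorem is false exactly as printed. One shortcut in its appendix discards too many terms, and the learned labels must be matched before the rules are composed. We give counterexamples on both points and prove the corrected theorem for arbitrary diagrams, confounding, domains and intervention targets.

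## 1 Introduction

A learned representation supports causal reasoning only if its coordinates track the variables that generated the data. One observational distribution cannot ensure this, even for independent variables [2]. Several distributions often can, as has been shown for nonlinear ICA [3] and for causal models without confounding [4, 5]. When full recovery is out of reach, one can still ask which true variables each learned variable may depend on [6].

Li, Pan and Bareinboim [1] study this question under confounding. Their algorithm, CRID, starts from the complete bipartite graph between true and learned variables and removes edges by three rules. It also uses earlier removals to make later ones cheaper, a device called *memoization*. Their proof of soundness [1, Thm. 1], the only one we know, treats each rule and each memoized variant separately. Table 1 compares it with ours.

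| Step | In [1] | This work |
|---|---|---|
| Comparing distributions | Props. 1, 2 | Prop. 1 |
| First- and second-order rules, with and without memoization | Props. 3, 4, 6; Lemmas 2, 3 | Prop. 2 |
| Keeping one labelling at all points | Not addressed | Prop. 3 |
| Reversal rule | Prop. 5 and an imported lemma | Prop. 4, proved directly |
| Derivatives of the mixing function used | Two | One |
| Model in which the rank condition is needed | The learned one | Either one |

Table 1: The two proofs of soundness.

The idea is to track sets of variables rather than individual edges. Call a set *stable* if moving the true variables in it moves only the learned variables in it. Deleting from a stable set the variables that sufficiently varied comparisons can see leaves a stable set. Memoization then needs no separate argument, because it only means starting from a smaller stable set. We contribute the following.

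1. **A short proof of soundness.** Theorem 1 follows from four elementary propositions. No result of [1], and no other identifiability theorem, is assumed.
2. **The corrections that the statement needs.** Besides reversing a misprinted arrow, we repair the memoized second-order test and make the labelling convention of [1] precise. Section 5 shows that the theorem fails if either change is omitted. The three criteria in the main text of [1] are recovered in full.

Proofs are in Appendix B, and Appendix C credits the ingredients.

**Preliminaries.** We identify the variables $V_1,\dots,V_d$ with their indices in $[d]$. A structural causal model sets $V_k\leftarrow f_k(\mathbf{Pa}_k,\mathbf U_k)$ along an acyclic diagram $G$, whose bidirected edges mark confounding. The *c-components* are the connected components of the bidirected part. The noise vectors $\mathbf U_C$ of distinct c-components $C$ are mutually independent. A perfect intervention on $\mathbf T$ removes all edges with an arrowhead in $\mathbf T$, giving $G_{\overline{\mathbf T}}$. Other interventions preserve the diagram. We write $\mathbb R^A$ for the span of the basis vectors indexed by $A$.

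## 2 Modeling the Soundness Problem (General Case)

The setting is that of [1]. A model $\mathcal M$ generates latent variables $\mathbf V\in\mathbb R^d$ in several domains, under interventions with known targets $\boldsymbol\Psi$. A selection diagram $G^S$ adds to $G$ a record of what may differ between domains. We observe $\mathbf X=f_{\mathbf X}(\mathbf V)$, where $f_{\mathbf X}$ is a fixed $C^1$ diffeomorphism from $\mathbb R^d$ onto the observation space.

A learned model $\widehat{\mathcal M}$ is *compatible* if it has the same $G^S$, the same $\boldsymbol\Psi$ and the same distributions of $\mathbf X$. Then
$$\widehat{\mathbf V}=\phi(\mathbf V),\qquad \phi=\widehat f_{\mathbf X}^{-1}\circ f_{\mathbf X},\qquad J_{ka}=\partial\phi_k/\partial v_a .$$
Here $\phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$. The set $\mathbf V^{tar}$ is *identifiable (ID) with respect to* $\mathbf V^{en}$ if $\widehat{\mathbf V}^{tar}$ is a function of $\mathbf V\setminus\mathbf V^{en}$ in every compatible model.

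**Labels.** In [1, footnote 10 and App. A.4], identifiability is understood after a permutation has matched the learned labels to the true ones. We need only a weak form of this convention.

**Definition 2.1 (Alignment).** A compatible model is *aligned* if all diagonal entries of $J(v_0)$ are nonzero at some point $v_0$. □

**Comparisons.** A *family* consists of given distributions $P^0,\dots,P^L$. The baseline $P^0$ has perfect interventions exactly on $\mathbf T$, and the others have perfect interventions at least on $\mathbf T$. Let $\Delta\mathbf V_l$ be the variables whose mechanism or noise may differ between $P^l$ and $P^0$, according to $G^S$ and $\boldsymbol\Psi$. Thus a c-component of $G_{\overline{\mathbf T}}$ that misses $\Delta\mathbf V_l$ has the same mechanisms and noise law in both.

A *scope* of comparison $l$ is a set $C\cup\mathbf{Pa}(C)$, taken in $G_{\overline{\mathbf T}}$, where $C$ is a c-component meeting $\Delta\mathbf V_l$. The union of these scopes is the set $\Delta\mathbf Q_l$ of [1]. Put $Q=\bigcup_l\Delta\mathbf Q_l$, and write $k\sim m$ if some scope of the family contains both $k$ and $m$. In particular, $k\sim k$ exactly when $k\in Q$.

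The *log-ratios* of the latent densities are $r_l=\log(p^l/p^0)$ and $\widehat r_l=\log(\widehat p^{\,l}/\widehat p^{\,0})$.

**Definition 2.2 (Free derivatives).** A set $\mathcal D$ of partial derivative operators is *free* for a family if the matrix $(Dr_l)_{l\in[L],\,D\in\mathcal D}$ has full column rank at a dense set of points, or if the same holds for $(D\widehat r_l)$. □

At such a point, a linear combination of the log-ratios can be given any prescribed values of the derivatives in $\mathcal D$. Subsets of free sets are free.

**Assumption 1 (Regularity).** *The latent densities of both models are $C^2$ and positive almost everywhere.*

Log-ratios are always considered on the open, dense set where the densities are positive.

**Assumption 2 (Sufficient change).** *Each set of derivatives that the algorithm uses to remove an edge is free.*

**Remark 1.** These assumptions are [1, Assumption 4] as it is used there. That paper states the rank condition for the full linear systems. The proofs of its Lemmas 2 and 3 also rely on it for the reduced systems, which we make explicit.

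## 3 Stability Criterion for Causal Disentanglement

Fix a compatible model satisfying Assumption 1. We first record what the diagram says about log-ratios.

**Proposition 1 (Shared, sparse log-ratios).** *For every family, $r_l=\widehat r_l\circ\phi$. Moreover, $\partial_kr_l=0$ for $k\notin Q$, and $\partial_k\partial_mr_l=0$ for $k\not\sim m$. The same derivatives of $\widehat r_l$ vanish.* □

**Definition 3.1 (Stable sets).** A set $A\subseteq[d]$ is *stable* if, at every point,
$$a\in A,\quad J_{ka}\ne0\quad\Longrightarrow\quad k\in A.$$
A set of pairs $E\subseteq[d]^2$ is *stable* if, at every point,
$$(a,b)\in E,\quad J_{ka}J_{mb}\neq0\quad\Longrightarrow\quad(k,m)\in E.\qquad\square$$

Equivalently, $J$ maps $\mathbb R^A$ into itself, or $J\otimes J$ maps $\mathbb R^E$ into itself. Intersections of stable sets are stable. An invertible matrix and its inverse have the same invariant subspaces, so **stability is unchanged when the two models are exchanged**.

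For $A,B\subseteq[d]$, define
$$\mathcal D(B)=\{\partial_k:k\in B\cap Q\},$$
$$\mathcal D(A,B)=\mathcal D(A\cap B)\cup\{\partial_k\partial_m:k\in A,\ m\in B,\ k\sim m\},$$
where $\partial_k\partial_m$ and $\partial_m\partial_k$ count as one operator. The next statement is the core of the proof.

**Proposition 2 (Cancellation).** *Let $A,B\subseteq[d]$ be stable.*

*(a) If $\mathcal D(B)$ is free, then $B\setminus Q$ is stable.*

*(b) If $\mathcal D(A,B)$ is free, then $\{(a,b)\in A\times B:a\not\sim b\}$ is stable.* □

To return from pairs to variables, take the slices $E_a=\{b:(a,b)\in E\}$. Say that a permutation $\pi$ *fits* at $v$ if $J_{\pi(a),a}(v)\neq0$ for all $a$. Since $\det J(v)\ne0$, some permutation fits at each point.

**Proposition 3 (Slicing).** *If $E$ is stable and $\pi$ fits at some point, then $J(v)\mathbb R^{E_a}=\mathbb R^{E_{\pi(a)}}$ for all $v$ and $a$. In an aligned model, every slice of $E$ is therefore stable.* □

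**Example 1.** Take $V_1\to V_2\leftarrow V_3$, with four comparisons that change $V_1$ and $V_3$ and make $\{\partial_1,\partial_3,\partial_1^2,\partial_3^2\}$ free. By Prop. 2(b), the set of all pairs other than $(1,1)$ and $(3,3)$ is stable. In an aligned model, so are its slices $\{2,3\}$ and $\{1,2\}$. Hence $\widehat V_1$ depends only on $V_1$, and $\widehat V_3$ only on $V_3$. □

The last proposition uses a single distribution.

**Proposition 4 (Reversal).** *Suppose that a given distribution has perfect interventions on $\mathbf T$, and that $t$ is isolated in $G_{\overline{\mathbf T}}$. If $\{t\}$ is stable, then so is $[d]\setminus\{t\}$.* □

## 4 Algorithmic Disentanglement through Stable Sets

CRID returns a bipartite graph, the *causal disentanglement map* (CDM). Let $\mathrm{Ch}(j)$ be the set of $k$ for which the edge $V_j\to\widehat V_k$ is still present. A set of derivatives is *covered* by a family if each derivative can be assigned its own comparison $l$, with $\Delta\mathbf Q_l$ containing the indices of that derivative. Appendix A matches the following description to the pseudocode of [1].

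---
**Algorithm 1: CRID, with corrected memoization in R2**

**Input:** $G^S$ and $\boldsymbol\Psi$. **Output:** the CDM.

Start with $\mathrm{Ch}(j)=[d]$ for all $j$. Apply these rules repeatedly, in any order and with any families.

- **R1.** If $j\notin Q$ and $\mathcal D(\mathrm{Ch}(j))$ is covered, remove $Q$ from $\mathrm{Ch}(j)$.
- **R2.** If $i,j\in Q$, $i\not\sim j$ and $\mathcal D(\mathrm{Ch}(i),\mathrm{Ch}(j))$ is covered, remove $i$ from $\mathrm{Ch}(j)$.
- **R3.** If $\mathrm{Ch}(t)=\{t\}$ and $t$ is isolated in the diagram $G_{\overline{\mathbf T}}$ of some given distribution, remove $t$ from $\mathrm{Ch}(j)$ for all $j\neq t$.
---

**Example 2.** The running example of [1, Ex. 6] has $\Delta\mathbf Q$ sets $\{2,3\},\{2,3\},\{1,2\}$ and a perfect intervention that isolates $V_1$. Cancellation makes $[3]\setminus\{2,3\}=\{1\}$ stable. Reversal makes $\{2,3\}$ stable. Cancellation then makes $\{2,3\}\setminus\{1,2\}=\{3\}$ stable. These three sets are the final $\mathrm{Ch}(1),\mathrm{Ch}(2),\mathrm{Ch}(3)$. □

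**Theorem 1 (Soundness of CRID).** *Let $G^S$ and $\boldsymbol\Psi$ be arbitrary, let $\widehat{\mathcal M}$ be compatible, and suppose Assumptions 1 and 2 hold. If R2 is used, suppose also that $\widehat{\mathcal M}$ is aligned. If the CDM has no edge from $\mathbf V^{en}$ to $\widehat{\mathbf V}^{tar}$, then $\widehat{\mathbf V}^{tar}$ is a function of $\mathbf V\setminus\mathbf V^{en}$.* □

In particular, sufficient change in the true model alone makes $\mathbf V^{tar}$ ID with respect to $\mathbf V^{en}$, under the labelling convention above.

Alignment is needed only to compose the rules. The criteria of [1, Props. 3, 4 and 6] hold in every compatible model, with one permutation serving for all of them.

**Corollary 1 (Unmatched labels).** *Let $\widehat{\mathcal M}$ be any compatible model satisfying Assumption 1, and let $\pi$ fit at some point. Suppose $V_j\to\widehat V_k$ is removed by R1 with $\mathcal D([d])$ free, or by R2 with $\mathcal D([d],[d])$ free. Then $\widehat V_{\pi(k)}$ does not depend on $V_j$.* □

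## 5 Counterexamples

Both examples are linear Gaussian, with $\mathbf X=\mathbf V$. They satisfy [1, Assumption 4] for every family, read as full column rank almost everywhere.

**Chain graph: the printed memoization is unsound.** Let
$$V_1=U_1,\qquad V_2=V_1+U_2,\qquad V_3=V_2+U_3,$$
with independent Gaussian noises. Take the observational distribution, two soft interventions on $\{V_1,V_2\}$, and two on all three variables. Each intervention gives the noises of its targets new, generic means and variances.

The first two comparisons remove $V_3\to\widehat V_1$ and $V_3\to\widehat V_2$. For the pair $V_3,V_1$, both [1, Lemma 3] and [1, Alg. F.7] now ask for only two further comparisons, and the last two qualify. They conclude that $V_3$ is ID with respect to $V_1$. However,
$$\widehat{\mathbf V}=(V_1,\ V_2+V_1,\ V_3+V_1)$$
satisfies $\widehat V_1=U_1$, $\widehat V_2=2\widehat V_1+U_2$ and $\widehat V_3=\widehat V_2+U_3$. This model is compatible and aligned, and all its coordinates depend on $V_1$.

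Each first-order rank condition asks that a determinant be nonzero. This holds for unit variances and means in general position, and hence generically. The second-order clause of the assumption is vacuous, since it needs at least five comparisons. Even the reduced set $\{\partial_3,\partial_3^2\}$ kept by [1, Lemma 3] is generically free. The error is the omission of $\partial_2\partial_3$, whose coefficient $J_{33}J_{21}$ is not known to vanish. Rule R2 keeps this derivative.

**Fork graph: labels cannot be matched afterwards.** Take $V_1\leftarrow V_3\to V_2$ in ten domains, between which all mechanisms may differ. The data are:

- observations in domains 1–9;
- a soft intervention on $V_3$ in domain 1;
- a perfect intervention on $V_1$ in domain 10.

All coefficients, means and variances are generic. By [1, Prop. 3], $V_3$ is ID with respect to $V_1$. By [1, Prop. 4], with $8=2\cdot3+2$ comparisons, so is $V_2$. Then [1, Prop. 5] declares $V_1$ ID with respect to $\{V_2,V_3\}$. No memoized test is involved.

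Let $\beta\neq0$ be the coefficient of $V_3$ in the equation for $V_2$ in domain 10, and put
$$\widehat{\mathbf V}=(V_2-\beta V_3,\ V_1+V_3,\ V_3).$$
This is again a fork in domains 1–9, and the soft intervention changes only the mechanism of $\widehat V_3$. In the last distribution $\widehat V_1$ is independent of the other two variables, as a perfect intervention requires. So the model is compatible. Every coordinate depends on $V_3$, so the conclusion fails under every permutation.

To check the rank conditions, note that all eleven laws lie in the exponential family with the eight statistics $v_k,\ v_k^2,\ v_1v_3,\ v_2v_3$. The three laws from domains 1 and 10 generically have affinely independent natural parameters, and affinely independent scores $\nabla\log p$. The other eight laws are unconstrained. Generically, then, any nine laws have affinely independent parameters, and any four have affinely independent scores almost everywhere. These are the second- and first-order conditions for $Q=[3]$. The only other case is $Q=\{3\}$, where the single comparison has $\partial_3r\ne0$ almost everywhere.

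## 6 Conclusions

CRID is sound because each of its rules produces a stable set. This view handles memoization without extra lemmas and lets the rank condition be placed on either model. It also shows which terms earlier removals allow one to discard. We do not address completeness of the algorithm.

# Appendix

## A CRID Algorithm Details

Where the pseudocode of [1] differs from the statement it implements (Alg. F.6, line 6; the count in Alg. F.7; the arrows in Alg. F.8), we follow the statement.

**Direction of edges.** Section 4 of [1] takes a missing edge $V_j\to\widehat V_k$ to mean that $V_k$ is ID with respect to $V_j$, as we do. The printed Theorem 1 transposes the two sets. This is a misprint. For $V_1\to V_2$ with one intervention on $V_1$, CRID removes $V_2\to\widehat V_1$, yet $\widehat{\mathbf V}=(V_1,V_1+V_2)$ is compatible.

**R1 and R3.** The memoized set for $V_j$ in [1] is $Q\setminus\mathrm{Ch}(j)$. So R1 is the rule given by its Prop. 3 and Lemma 2. Rule R3 is its Prop. 5.

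**R2.** In place of $k\sim m$, [1] asks that $k$ and $m$ be d-connected given the rest of $Q$, in the subgraph of $G_{\overline{\mathbf T}}$ on $Q$. Two distinct members of a scope $C\cup\mathbf{Pa}(C)$ lie in one $\Delta\mathbf Q_l$. They are also joined by a path whose interior vertices are colliders in $C\subseteq Q$. So $k\sim m$ implies this d-connection.

Consequently, the pairs that [1] separates satisfy $i\not\sim j$, and the derivatives counted in its Props. 4 and 6 include all of $\mathcal D([d],[d])$. Every application of those propositions is thus an instance of R2, and their rank condition implies ours.

The only restriction we add concerns memoization. Lemma 3 of [1] keeps $\partial_k\partial_m$ only if $k,m\in\mathrm{Ch}(i)\cap\mathrm{Ch}(j)$. Rule R2 keeps it if $k\in\mathrm{Ch}(i)$ and $m\in\mathrm{Ch}(j)$.

## B Proofs

### B.1 Shared, sparse log-ratios - Proof of Proposition 1

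Change of variables gives $p^l=(\widehat p^{\,l}\circ\phi)\,|\det J|$. The determinant cancels in ratios, so $r_l=\widehat r_l\circ\phi$.

Reveal the variables in a topological order of $G_{\overline{\mathbf T}}$. Given the earlier values, $V_k$ is a function of the single noise block $\mathbf U_C$ with $k\in C$. By induction, the blocks remain conditionally independent, and the conditional law of $\mathbf U_C$ is determined by the mechanisms of $C$, its noise law, and the revealed values in $C\cup\mathbf{Pa}(C)$. The same data therefore determine the conditional law of $V_k$ given the earlier variables.

Write $p^l$ and $p^0$ as products of these conditional densities. The factors from components that miss $\Delta\mathbf V_l$ cancel. So $r_l$ is almost everywhere a sum of functions, each depending on one scope. A finite difference in a direction $k\notin Q$ kills every summand. So does a mixed difference in directions $k\not\sim m$. Since $r_l$ is $C^2$, the corresponding derivatives vanish. The argument applies equally to $\widehat{\mathcal M}$. □

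### B.2 Cancellation - Proof of Proposition 2

Stability and Prop. 1 are symmetric in the two models, so we may assume that the rank condition holds for the $\widehat r_l$. We must show that certain entries of $J$, or products of entries, vanish. By continuity it suffices to do so at a point $v$ such that the rank is full at $\phi(v)$.

Let $h$ denote a linear combination of the $\widehat r_l$, with partial derivatives $h_k$ and $h_{km}$. Then $h\circ\phi$ is the same combination of the $r_l$, so Prop. 1 applies to both functions.

(a) Let $b\in B\setminus Q$. By Prop. 1 and the stability of $B$,
$$0=\partial_b(h\circ\phi)(v)=\sum_{k\in B\cap Q}h_k(\phi(v))\,J_{kb}(v).$$
The values $h_k(\phi(v))$ in this sum can be chosen arbitrarily. Hence $J_{kb}(v)=0$ for $k\in B\cap Q$, and column $b$ is supported in $B\setminus Q$.

(b) Let $a\in A$, $b\in B$ and $a\not\sim b$. Consider only those $h$ with $h_k(\phi(v))=0$ for all $k\in A\cap B$. Since $A$ is stable,
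$$\partial_a(h\circ\phi)=\sum_{k\in A}(h_k\circ\phi)\,J_{ka}.$$
Differentiate in $v_b$ at $v$. If $k\notin B$, then $\phi_k$ does not depend on $v_b$, so neither does $J_{ka}$. If $k\in B$, then the first factor vanishes at $v$ and the second is continuous. In both cases only the first factor is differentiated, and Prop. 1 gives
$$0=\sum_{k\in A,\ m\in B,\ k\sim m}h_{km}(\phi(v))\,J_{ka}(v)J_{mb}(v).$$
By freeness, the values $h_{km}(\phi(v))$ here are still arbitrary, subject to $h_{km}=h_{mk}$. Products $J_{ka}J_{mb}$ with $(k,m)\notin A\times B$ vanish by stability. Therefore, at $v$,
$$J_{ka}J_{mb}+J_{ma}J_{kb}=0\qquad\text{whenever }k\sim m.\tag{1}$$

Suppose $J_{ka}\ne0$ and $k\sim m$. Then $k\sim k$, so (1) for the pair $(k,k)$ gives $J_{kb}=0$. Now (1) for $(k,m)$ gives $J_{mb}=0$. Thus $J_{ka}J_{mb}\neq0$ forces $k\not\sim m$ as well as $(k,m)\in A\times B$. □

### B.3 Slicing - Proof of Proposition 3

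A permutation $\sigma$ that fits at a point also fits on a neighbourhood of it. There, stability of $E$ shows that $J$ maps $\mathbb R^{E_a}$ injectively into $\mathbb R^{E_{\sigma(a)}}$ for each $a$. Since $\sum_a|E_a|=\sum_a|E_{\sigma(a)}|$, all these maps are onto.

The subspace $J(v)\mathbb R^{E_a}$ is therefore locally constant in $v$, and hence constant on $\mathbb R^d$. Evaluate it at a point where $\pi$ fits. In an aligned model, $\pi$ can be taken to be the identity. □

### B.4 Reversal - Proof of Proposition 4

Since $\{t\}$ is stable for both $\phi$ and $\phi^{-1}$, the remaining variables $\mathbf V_{-t}$ and $\widehat{\mathbf V}_{-t}$ are functions of each other. In the given distribution, $t$ is isolated in both models. Hence each of $V_t$ and $\widehat V_t$ is independent of $\mathbf V_{-t}$. So for almost every value $z$ of $\mathbf V_{-t}$, the map $x\mapsto\phi_t(x,z)$ carries the law of $V_t$ to that of $\widehat V_t$.

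The entry $J_{tt}$ never vanishes, because the rest of its column is zero. Changing the sign of $\widehat V_t$ if necessary, all these maps are strictly increasing. The distribution functions of $V_t$ and $\widehat V_t$ then satisfy
$$\widehat F(\phi_t(x,z))=F(x)$$
for almost every $z$, and by continuity for every $z$. By Assumption 1, $\widehat F$ is strictly increasing, so $\phi_t$ does not depend on $z$. This says that $[d]\setminus\{t\}$ is stable. □

### B.5 Soundness of CRID - Proof of Theorem 1

Let $W_j$ be the smallest stable set containing $j$. We show that
$$W_j\subseteq\mathrm{Ch}(j)\qquad\text{for all }j\tag{2}$$
holds throughout the run. It holds at the start. While it holds, the sets of derivatives used in R1 and R2 remain free when each $\mathrm{Ch}(\cdot)$ is replaced by the smaller set $W_{(\cdot)}$.

- **R1.** By Prop. 2(a), $W_j\setminus Q$ is stable. It contains $j$, so $W_j$ misses $Q$.
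- **R2.** By Props. 2(b) and 3 with $A=W_i$ and $B=W_j$, the slice $\{b\in W_j:i\not\sim b\}$ is stable. It contains $j$ but not $i$, so $i\notin W_j$.
- **R3.** By (2), $W_t=\{t\}$. By Prop. 4, $[d]\setminus\{t\}$ is stable, so $t\notin W_j$ for $j\ne t$.

This proves (2). If the edge $V_j\to\widehat V_k$ is absent, then $k\notin W_j$, so $\partial\phi_k/\partial v_j=0$ on all of $\mathbb R^d$. Applying this to all $V_j\in\mathbf V^{en}$ and $V_k\in\mathbf V^{tar}$ proves the theorem. □

### B.6 Unmatched labels - Proof of Corollary 1

For R1, the set $[d]\setminus Q$ is stable and contains $j$. So $\pi$ preserves this set, and hence also $Q$. Thus $\pi(k)\in Q$ and $J_{\pi(k),j}\equiv0$.

For R2, the set $E=\{(a,b):a\not\sim b\}$ is stable. By Prop. 3, $|E_{\pi(k)}|=|E_k|<d$. Hence $\pi(k)\in Q$, that is, $\pi(k)\notin E_{\pi(k)}$. Since $j\in E_k$, column $j$ of $J$ is supported in $E_{\pi(k)}$. So again $J_{\pi(k),j}\equiv0$. □

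## C Related Work Discussion

**CRID [1].** The problem, the $\Delta\mathbf Q$ sets, the three rules and the idea of memoization are due to Li, Pan and Bareinboim. What we add is the stable-set invariant, cancellation relative to stable sets, the corrected rule and the counterexamples.

**Comparing distributions [3, 4, 7].** Cancelling the Jacobian determinant and differentiating log-ratios comes from nonlinear ICA [3]. The factorization rederived in B.1 is that of Tian and Pearl [7]. With $B=[d]$, Prop. 2(a) is the first-order argument of [4] and [1].

**Second-order identifiability [5, 10].** Zhang, Xie, Ng and Zheng [5, Prop. 1] obtain the vanishing products of Prop. 2(b) for a full Markov network and $C^2$ mixing. They also fix labels by a nonzero Jacobian diagonal and transfer zero patterns to the inverse Jacobian. Our choice of $h$ adapts the classical fact that a Hessian transforms as a bilinear form at a critical point. Montagna [10] uses that fact for causal discovery.

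**Zero patterns of invertible matrices [6, 9].** Counting along a nonzero term of the determinant, as in B.3, is a device from [5, 6]. Stable sets are close relatives of the graph-preserving maps of [6]. Prop. 3 is an elementary counterpart of the description in [9] of the linear maps preserving a Gaussian graphical model.

**One-dimensional rigidity [8].** The distribution-function argument in B.4 is the classical uniqueness of monotone transport. It underlies the lemma of Brehmer et al. [8] that [1] imports.
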